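# Co-Variational Inequality Problems in Banach Spaces without Lipschitz Continuity of the J-Proximal Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rizvi, Rahaman and Ali asked whether the resolvent equation technique for co-variational inequalities works without Lipschitz continuity of the $J$-proximal mapping. We answer this question in reflexive spaces of dimension at least two. Their algorithm converges for all data sufficiently near the kernel $J$, in the sense of Campanato, if and only if $J$ is $\delta$-monotone for some $\delta>0$. The convergence is then linear, and the set-valued data may have nonconvex values. Such kernels need not have Lipschitz proximal mappings, but they exist only on spaces isomorphic to Hilbert spaces. We therefore give a second theorem, for duality mappings of spaces such as $\ell^p$ and fractional Sobolev spaces. Under a selection hypothesis and a smallness condition, which is sharp for translated functionals, solutions exist and a new algorithm converges strongly to the solution set. This theorem fails in $L^p[0,1]$ for $p\ne2$.

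**Keywords:** co-variational inequality, co-resolvent equation, $\delta$-monotone mapping, measure of noncompactness, algorithm

**MSC:** 47J20, 49J40, 47H08, 65K15

## 1. Introduction

Since the work of Stampacchia [1], variational inequalities have often been solved by rewriting them as equations for a projection or a resolvent. Ding and Xia [2] carried this method to Banach spaces by means of the $J$-proximal mapping of a strongly monotone $J:E\to E^*$. Rizvi, Rahaman and Ali [3] applied it to a set-valued co-variational inequality whose functional depends on the unknown. Their proof uses the Lipschitz continuity of the $J$-proximal mapping, and they leave its removal open. Their main theorem also needs a correction, since its hypotheses do not imply solvability (Remark 1).

In Hilbert spaces, consider a $\sigma$-strongly monotone, $L$-Lipschitz operator and projections that are $\mu$-Lipschitz in the state. Noor and Oettli [4] obtained solvability for $\mu<1-\sqrt{1-\sigma^2/L^2}$, and Nesterov and Scrimali [5] for $\mu<\sigma/L$. Wachsmuth [6] showed that the latter bound is sharp, and enlarged it for potential operators and translated sets. A recent linearly convergent method for translated sets [7] again assumes strong monotonicity and Lipschitz continuity. In reflexive spaces, general existence results such as [8, 9] assume Mosco continuity of the constraints along weakly convergent sequences. Even translation by a small multiple of the identity can violate that assumption.

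The present work has two parts. Theorems 1 and 2 concern the algorithm of [3]. They identify $\delta$-monotonicity, studied by Kovalev [10], as the exact condition on $J$ for convergence with all data near $J$ in the sense of Campanato [11]. They also show that no $J$ meets this condition outside Hilbertian spaces. Theorem 3 passes this barrier in uniformly convex, uniformly smooth spaces with property $(m_p)$, for data admitting suitable selections. There the proximal step need not be a contraction, but it contracts a measure of noncompactness. This part uses ideas of Darbo [12], Mönch [13] and Fan [14]. It needs no weak Mosco continuity, and in Hilbert spaces it recovers the existence bound of [5].

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space. We write $CB(E)$ for its nonempty closed bounded subsets, $\mathscr D$ for the Hausdorff metric, and $\iota_K$ for the indicator function of $K$. For bounded $B$, let $\chi(B)$ be the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $B$. This number is unchanged by taking convex hulls, and it vanishes exactly on relatively compact sets.

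**Definition 1** A *kernel* is a strictly monotone homeomorphism $J:E\to E^*$ that is bounded on bounded sets and satisfies $\langle Ja,a\rangle/\|a\|\to\infty$ as $\|a\|\to\infty$. We put
$$\delta(J)=\inf_{a\ne b}\frac{\langle Ja-Jb,a-b\rangle}{\|Ja-Jb\|\,\|a-b\|},$$
and call $J$ *$\delta$-monotone* if $\delta(J)\ge\delta>0$.

The mappings $J$ of [3] are $\alpha$-strongly monotone and $\lambda_j$-Lipschitz. They are kernels with $\delta(J)\ge\alpha/\lambda_j$.

Monotonicity between $a$ and $2a_0$ shows that a kernel also satisfies $\langle Ja,a-a_0\rangle/\|a\|\to\infty$ for each $a_0$. Let $\varphi$ be proper, convex and lower semicontinuous, $s>0$ and $c\in E$. By the existence theorem for coercive monotone variational inequalities [15, Chapter 2], the inclusion
$$z\in J(s(a-c))+\partial\varphi(a)$$
has a unique solution $a$, which stays bounded when $z$ does.

We make the following standing assumptions.

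- $J$ is a kernel, and $N:E\times E\to E$ and $f,h:E\to E$ are continuous.
- $T,A:E\to CB(E)$ are $\mathscr D$-Lipschitz with constants $\delta_T,\delta_A$.
- $g:E\to E$ is continuous and onto, and $\|g(x)-g(y)\|\ge\gamma\|x-y\|$ with $\gamma>0$. Every continuous $\gamma$-strongly accretive mapping qualifies [16, §13].
- Each $\phi_x=\phi(\cdot,x)$ is proper, convex and lower semicontinuous.

Convexity costs nothing here. If $J+\rho\partial\varphi$ is onto, then $\partial\varphi$ is maximal monotone, so it equals $\partial\varphi^{**}$.

Write $M(u,v)=N(f(u),h(v))$. The *co-variational inequality problem* is to find $x\in E$, $u\in T(x)$ and $v\in A(x)$ with $\phi_x(g(x))<\infty$ and
$$\langle J(M(u,v)),y-g(x)\rangle\ge\phi_x(g(x))-\phi_x(y),\qquad\forall y\in E.\tag{1}$$
Fix $\rho>0$, and let $R_x=(J+\rho\partial\phi_x)^{-1}$ be the $J$-proximal mapping. The *co-resolvent equation problem* is to find also $z\in E^*$ with
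$$J(M(u,v))+\rho^{-1}\big(z-J(R_x(z))\big)=0,\qquad g(x)=R_x(z).\tag{2}$$
The dependence on the state is controlled in [3] by
$$\|R_x(z)-R_y(z)\|\le\mu\|x-y\|,\qquad\forall x,y\in E,\ z\in E^*.\tag{3}$$
We put $m=\mu/\gamma$ and $H(x,u,v)=J(g(x))-\rho J(M(u,v))$.

**Remark 1** Take $E=\mathbb R$, let $J,g,f,h,T,A$ be identities, and let $\phi=0$ and $N\equiv1$. All hypotheses of [3, Theorem 2] hold with $\mu=2$, $\lambda_{N_1}=\lambda_{N_2}=C=1/2$ and the remaining constants equal to $1$. Yet (1) has no solution. The error is in [3, (20)], where the bracket should read $1-\mu-\sqrt{1-2\gamma+64C\lambda_g^2}$. Some hypothesis linking $M$ to $g$ is therefore unavoidable.

We use the following two known results.

**Proposition 1** ([10]) For each $\delta\in(0,1]$ there is an increasing function $\eta_\delta:(0,\infty)\to(0,\infty)$ with the following property. If $G$ is an injective self-mapping of the Euclidean plane and $\langle Ga-Gb,a-b\rangle\ge\delta|Ga-Gb||a-b|$ for all $a,b$, then
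$$|Ga-Gb|\le\eta_\delta\Big(\frac{|a-b|}{|w-b|}\Big)|Gw-Gb|,\qquad a,w\ne b.$$

**Proposition 2** ([14]) If $D\subset E$ is nonempty, compact and convex, and $S:D\to E$ is continuous, then $\|Sb-b\|=d(Sb,D)$ for some $b\in D$.

## 3. Iterative algorithms and convergence results

**Lemma 1** Let $u\in T(x)$ and $v\in A(x)$. Then $(x,u,v)$ solves (1) if and only if $g(x)=R_x(z)$ for $z=H(x,u,v)$. In that case $(z,x,u,v)$ solves (2).

**Proof.** Both conditions say that $-J(M(u,v))\in\partial\phi_x(g(x))$. Substitution gives (2). □

The first algorithm is that of [3].

**Algorithm 1** Start from $x_0\in E$, $u_0\in T(x_0)$ and $v_0\in A(x_0)$. Put
$$z_{n+1}=H(x_n,u_n,v_n),\qquad g(x_{n+1})=R_{x_{n+1}}(z_{n+1}).$$
Choose $u_{n+1}\in T(x_{n+1})$ and $v_{n+1}\in A(x_{n+1})$ with
$$\|u_{n+1}-u_n\|\le\tfrac{n+2}{n+1}\mathscr D(T(x_{n+1}),T(x_n)),\qquad\|v_{n+1}-v_n\|\le\tfrac{n+2}{n+1}\mathscr D(A(x_{n+1}),A(x_n)).$$

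If (3) holds and $m<1$, then $x\mapsto g^{-1}(R_x(z))$ is a contraction, so $x_{n+1}$ is well defined.

Call $(x,u,v)$ and $(y,u',v')$ *$\varepsilon$-matched* if $u\in T(x)$, $u'\in T(y)$, $v\in A(x)$, $v'\in A(y)$ and
$$\|u-u'\|\le(1+\varepsilon)\mathscr D(T(x),T(y)),\qquad\|v-v'\|\le(1+\varepsilon)\mathscr D(A(x),A(y)).$$
For $m<1$, put $\omega_m(a,a)=0$ and, for $a\ne b$,
$$\omega_m(a,b)=\inf\Big\{\frac{\langle Jw-Jb,w-b\rangle}{\|w-b\|}:\ \|w-a\|\le m\|a-b\|\Big\}.$$
We shall use the following condition on $J$.

**(P)** On each bounded set, $\langle Ja-Jb,a-b\rangle\ge c\|a-b\|^r$ for some $c>0$ and $r>1$.

**Theorem 1** Assume (P), (3) and $m<1$. Suppose that there are $q\in(0,1)$ and $\varepsilon>0$ such that all $\varepsilon$-matched triples satisfy
$$\|H(x,u,v)-H(y,u',v')\|\le q\,\omega_m(g(x),g(y)).\tag{4}$$
Then the sequences of Algorithm 1 converge strongly, at a geometric rate, to a solution $(z,x,u,v)$ of (2), and $(x,u,v)$ solves (1). If $T$ and $A$ are single-valued, the solution is unique.

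**Proof.** Let $g(x)=R_x(z)$ and $g(y)=R_y(z')$, and put $w=R_y(z)$. By (3), $\|w-g(x)\|\le m\|g(x)-g(y)\|$. Monotonicity of $\partial\phi_y$ gives
$$\langle Jw-J(g(y)),w-g(y)\rangle\le\langle z-z',w-g(y)\rangle.$$
Therefore
$$\omega_m(g(x),g(y))\le\|z-z'\|.\tag{5}$$

Put $a_n=g(x_n)$. For large $n$, consecutive triples are $\varepsilon$-matched, so (4) and (5) yield
$$\|z_{n+2}-z_{n+1}\|\le q\,\omega_m(a_{n+1},a_n)\le q\|z_{n+1}-z_n\|.$$
Thus $z_n\to z$ geometrically. The points $R_{x_0}(z_n)$ are bounded, and $\|a_n-R_{x_0}(z_n)\|\le m\|a_n-a_0\|$. Hence $\{a_n\}$ is bounded. By (P) and (5),
$$c\big((1-m)\|a_{n+1}-a_n\|\big)^{r-1}\le\|z_{n+1}-z_n\|.$$
So $x_n$, and with it $u_n$ and $v_n$, converge geometrically to limits $x,u,v$.

Since $d(u_n,T(x))\le\delta_T\|x_n-x\|$, we have $u\in T(x)$. Likewise $v\in A(x)$, and continuity gives $z=H(x,u,v)$. By (3), $w_n=R_x(z_n)$ tends to $g(x)$. Passing to the limit in $z_n-Jw_n\in\rho\partial\phi_x(w_n)$ gives $g(x)=R_x(z)$, and Lemma 1 applies.

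For single-valued $T$ and $A$, any two solutions satisfy $\|z-z'\|\le q\|z-z'\|$, by (4) and (5). Hence $z=z'$, and then $x=y$. □

If $J$ is $\alpha$-strongly monotone, then $\omega_m(a,b)\ge\alpha(1-m)\|a-b\|$. Theorem 1 thus contains the usual contraction result, in which $H$ has a Lipschitz constant below $\alpha(\gamma-\mu)$.

To dispense with strong monotonicity, call the data *$\theta$-near* $J$ if, for some $\varepsilon>0$, all $\varepsilon$-matched triples satisfy
$$\|H(x,u,v)-H(y,u',v')\|\le\theta\|J(g(x))-J(g(y))\|.$$

**Lemma 2** Let $\dim E\ge2$ and $\delta=\delta(J)>0$. For each $m\in[0,1)$ there is $\Lambda_m$, depending only on $\delta$ and $m$, such that $\|Ja-Jb\|\le\Lambda_m\omega_m(a,b)$ for all $a,b$. One may take $\Lambda_0=1/\delta$. Moreover, (P) holds.

**Proof.** The case $m=0$ is the definition of $\delta$. In general, let $a\ne b$ and $\|w-a\|\le m\|a-b\|$. Choose a two-dimensional subspace $Y$ containing $a-b$ and $w-b$. By John's theorem, $Y$ has a Euclidean norm with $\|y\|\le|y|\le\sqrt2\|y\|$.

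Let $G(y)\in Y$ represent the restriction of $J(b+y)$ to $Y$. Testing against $y-y'$ for the second inequality, we get
$$|Gy-Gy'|\le\|J(b+y)-J(b+y')\|\le\frac{\sqrt2}{\delta}|Gy-Gy'|.$$
Thus $G$ is injective and $(\delta/\sqrt2)$-monotone. Proposition 1 gives
$$\|Ja-Jb\|\le\frac{\sqrt2}{\delta}\,\eta_{\delta/\sqrt2}\Big(\frac{\sqrt2}{1-m}\Big)\|Jw-Jb\|.$$
Since $\delta\|Jw-Jb\|\le\langle Jw-Jb,w-b\rangle/\|w-b\|$, the first assertion follows.

Take $m=1/2$ and let $w$ be the midpoint of $a$ and $b$. We obtain $\Lambda\ge2$ with
$$\|J(b+2y)-Jb\|\le\Lambda\|J(b+y)-Jb\|,\qquad\forall b,y\in E.$$
Given a bounded set $B$, coercivity provides $L>\operatorname{diam}B$ such that $\|J(b+y)-Jb\|\ge1$ for $b\in B$ and $\|y\|\ge L$. For distinct $a,b\in B$, let $n$ be the least integer with $2^n\|a-b\|\ge L$. Then
$$\|Ja-Jb\|\ge\Lambda^{-n}\ge\big(\|a-b\|/(2L)\big)^{\log_2\Lambda}.$$
Together with $\delta$-monotonicity, this is (P). □

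We can now answer the question of [3].

**Theorem 2** Let $\dim E\ge2$, and let $J$ be a kernel.

(i) Suppose that $\delta(J)>0$. The conclusions of Theorem 1 hold for all $\theta$-near data satisfying (3) with $m<1$ and $\theta<1/\Lambda_m$. For $\mu=0$, this range is $\theta<\delta(J)$.

(ii) For every $\theta>\delta(J)$ there are single-valued $\theta$-near data, with $g=I$ and $\mu=0$, for which Algorithm 1 has an orbit of period two. There are also such data for which (1) has two solutions.

(iii) The space $E$ carries a kernel with $\delta(J)>0$ if and only if it is isomorphic to a Hilbert space.

**Proof.** (i) By Lemma 2, (P) holds and (4) holds with any $q\in[\theta\Lambda_m,1)$, $q>0$.

(ii) Choose $a\ne b$ such that, with $d=a-b$,
$$t:=\frac{\langle Ja-Jb,d\rangle}{\|Ja-Jb\|\|d\|}<\theta.$$
Take unit vectors $\ell\in E^*$ and $e\in E$ with $\langle\ell,d\rangle=\|d\|$ and $\langle Ja-Jb,e\rangle=\|Ja-Jb\|$. Define
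$$H_1(x)=Ja-t\langle Jx-Jb,e\rangle\ell,\qquad H_2(x)=Jb+t\langle Jx-Jb,e\rangle\ell.$$
Let $g,f,h,T,A$ be identities and $N(u,v)=J^{-1}\big((Ju-H_i(u))/\rho\big)$. Then $H=H_i$, and the data are $\theta$-near $J$.

Let $\phi_x$ be the indicator of the line $b+\mathbb Rd$. Then $R_x(z)$ is the point $y$ of this line with $\langle Jy-z,d\rangle=0$. We have $H_1(b)=Ja$ and $\langle H_1(a),d\rangle=\langle Jb,d\rangle$. So for $i=1$ the algorithm alternates between $b$ and $a$. In the same way, for $i=2$ both points are solutions.

(iii) The Riesz mapping of an equivalent Hilbert norm is a kernel with $\delta(J)>0$. Conversely, suppose that $\delta(J)>0$, and let $Y$ be a closed subspace. For $c\in E$, let $P(c)$ be the unique point of $Y$ with $J(P(c)-c)\in Y^\perp$. For $\xi=P(c)-c$ and $\xi'=P(c')-c'$, we get
$$\langle J\xi-J\xi',\xi-\xi'\rangle=\langle J\xi-J\xi',c'-c\rangle.$$
Hence $\delta(J)\|\xi-\xi'\|\le\|c-c'\|$. Also $P(y)=P(0)+y$ for $y\in Y$. Thus $P-P(0)$ is a Lipschitz retraction onto $Y$.

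By a theorem of Lindenstrauss, a reflexive subspace that is a Lipschitz retract is complemented [17, Chapter 7]. A Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space [18]. □

In particular, the hypotheses on $J$ in [3] already force $E$ to be Hilbertian. To leave this class, we give up uniqueness.

For the rest of this section, apart from the examples, $E$ is uniformly convex and uniformly smooth and $1<p<\infty$. We assume property $(m_p)$ of Kalton and Werner [19]:
$$\|a+h_n\|^p-\|a\|^p-\|h_n\|^p\to0\quad\text{whenever }a\in E\text{ and }h_n\rightharpoonup0.$$
The kernel $J$ is the derivative of $\Phi=\|\cdot\|^p/p$. It is odd, homogeneous of degree $p-1$ and uniformly continuous on bounded sets. For $p\ne2$, even the $J$-proximal mapping $J^{-1}$ of the zero functional is not Lipschitz.

Hilbert spaces have $(m_2)$, and $\ell^p$ has $(m_p)$. So does $W_0^{\sigma,p}(\Omega)$ with the Gagliardo norm, for $0<\sigma<1$ and bounded open $\Omega$. Indeed, weakly null sequences in this space have subsequences that vanish almost everywhere in the limit, so the Brezis–Lieb lemma [20] applies to the difference quotients. In this case $J$ is the fractional $p$-Laplacian.

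We use two hypotheses, with constants $\mu,\kappa,s>0$ and $\tau\ge0$.

**(H$_\tau$)** If $x,y\in E$ and $a^*\in\partial\phi_x(a)$, then there is $w$ with $\|w-a\|\le\mu\|x-y\|$ and $a^*+\tau(Ja-Jw)\in\partial\phi_y(w)$.

**(S)** The mappings $T,A$ have continuous selections $u(\cdot),v(\cdot)$ such that $c(x)=g(x)-s^{-1}M(u(x),v(x))$ satisfies
$$\sup_x\big(\|c(x)\|-\kappa\|x\|\big)<\infty,\qquad\chi(c(B))\le\kappa\chi(B)\ \text{ for all bounded }B.$$

Taking $z=Ja+\rho a^*$ shows that (H$_{1/\rho}$) is exactly (3). For indicator functions $R_x$ does not depend on $\rho$, so (3) gives (H$_\tau$) for every $\tau>0$. Condition (H$_0$) holds for translated functionals $\phi_x=\varphi(\cdot-\Psi(x))$ with $\Psi$ $\mu$-Lipschitz.

The next lemma derives (S) from Lipschitz constants. Its proof refines Michael's successive approximations [21].

**Lemma 3** Let $T$ be single-valued, and let $A$ have convex values. Suppose that $C(x,v)=g(x)-s^{-1}M(T(x),v)$ satisfies
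$$\|C(x,v)-C(y,v')\|\le\kappa_0\|x-y\|+\kappa_1\|v-v'\|.$$
If the values of $A$ are compact, then (S) holds with $\kappa=\kappa_0+\kappa_1\delta_A$. If $E$ is separable, then (S) holds with $\kappa=\kappa_0+7\kappa_1\delta_A$, without compactness.

**Proof.** Every selection satisfies $\|v(x)\|\le\delta_A\|x\|+\text{const}$. So it suffices to find a continuous one with $\chi(v(B))\le\delta_A\chi(B)$, respectively $\chi(v(B))\le7\delta_A\chi(B)$. For compact values, any continuous selection will do, and one exists by [21].

In the separable case, let $y_1=0,y_2,\dots$ be dense in $E$. Let $P_i$ be the metric projection onto $A(y_i)$, which is continuous by uniform convexity. For $j\in\mathbb Z$, put $r_j=2^{-j}$. Choose continuous $\psi_{ji}:E\to[0,1]$, equal to $1$ where $\|x-y_i\|\le r_j$ and to $0$ where $\|x-y_i\|\ge\frac76r_j$. Set
$$\pi_{ji}=\psi_{ji}\prod_{l<i}(1-\psi_{jl}).$$
Then $\sum_i\pi_{ji}=1$. If $\chi(B)<r_j$, finitely many balls $\bar B(y_i,r_j)$ cover $B$, so only finitely many $\pi_{ji}$ are nonzero on $B$.

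Fix $v^0\in A(0)$. Put $v_j(x)=v^0$ when $\|x\|\le r_j$, and recursively
$$v_j(x)=\sum_i\pi_{ji}(x)P_i(v_{j-1}(x)).$$
The two rules agree when $\|x\|\le r_j$. On each ball, $v_j$ is constant for all sufficiently negative $j$. By induction, $v_j$ is continuous, and $v_j(B)$ is relatively compact whenever $\chi(B)<r_j$.

Convexity of $A(x)$ gives $d(v_j(x),A(x))\le\frac76\delta_Ar_j$. Consequently
$$\|v_{j+1}(x)-v_j(x)\|\le\tfrac76\delta_A(r_j+r_{j+1}).$$
Thus $v_j$ converges uniformly to a continuous selection $v$, with $\|v-v_j\|\le\frac72\delta_Ar_j$. If $\chi(B)>0$, choose $j$ with $\chi(B)<r_j\le2\chi(B)$ to get the estimate. If $\chi(B)=0$, use continuity. □

**Lemma 4** Let $\xi_n\rightharpoonup\xi$. Then:

(i) $\|\xi_n-\xi\|\le\|\xi_n-y\|+o(1)$ for each $y\in E$;

(ii) $\|J\xi_n-J\xi-J(\xi_n-\xi)\|\to0$.

**Proof.** Part (i) is immediate from $(m_p)$. For (ii), put $h_n=\xi_n-\xi$ and let $d_n\rightharpoonup d$. By $(m_p)$, the functions
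$$t\mapsto\Phi(\xi_n+td_n)-\Phi(\xi+td)-\Phi(h_n+t(d_n-d))$$
tend to zero pointwise. Their derivatives are equicontinuous at $0$, so
$$\langle J\xi_n,d_n\rangle-\langle J\xi,d\rangle-\langle Jh_n,d_n-d\rangle\to0.$$
Applying this to $h_n$ in place of $\xi_n$, with $d_n=d$, gives $Jh_n\rightharpoonup0$. Hence $\langle J\xi_n-J\xi-Jh_n,d_n\rangle\to0$ for every weakly convergent $\{d_n\}$. Reflexivity yields (ii). □

**Algorithm 2** Fix $x_0\in E$ and numbers $\varepsilon_n\ge0$ tending to zero. Given $x_n$, put $u_n=u(x_n)$, $v_n=v(x_n)$ and $z_n=H(x_n,u_n,v_n)$. Let $a_n$ be the unique solution of
$$0\in J\big(M(u_n,v_n)+s(a_n-g(x_n))\big)+\partial\phi_{x_n}(a_n).$$
Choose $x_{n+1}$ with $g(x_{n+1})\in\operatorname{co}\{a_0,\dots,a_n\}$ so that the corresponding $a_{n+1}$ satisfies
$$\|a_{n+1}-g(x_{n+1})\|\le\min_{i\le n}\|a_{n+1}-a_i\|+\varepsilon_n.\tag{6}$$

Put $k=\kappa/\gamma$ and $\nu=\tau s^{1-p}$, and define
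$$\Delta(k,m,\nu)=\inf\big\{\langle J(a-c)+\nu(Jw-Ja),w\rangle:\ \|a\|=1,\ \|c\|\le k,\ \|w-a\|\le m\big\}.$$

**Theorem 3** Let $E$ be uniformly convex and uniformly smooth with property $(m_p)$, and let $J=\Phi'$. Assume (H$_\tau$), (S) and
$$\Delta(k,m,\nu)>0.\tag{7}$$
Then the set $Z$ of those $x$ for which $(x,u(x),v(x))$ solves (1) is nonempty and compact. Algorithm 2 is well defined, and $d(x_n,Z)\to0$. The sequence $(z_n,x_n,u_n,v_n)$ is relatively compact in norm, and all its cluster points solve (2). If $Z$ is a singleton, the whole sequence converges.

**Proof.** By uniform continuity of $J$, there is $q\in(0,1)$ with
$$\Delta(k/q,m/q,\nu)>0.\tag{8}$$
Write $\varphi_b=\phi_{g^{-1}(b)}$ and $\hat c=c\circ g^{-1}$. Then $\|\hat c(b)\|\le k\|b\|+\text{const}$ and $\chi(\hat c(B))\le k\chi(B)$. Let $Sb$ be the unique $a$ with
$$-J(s(a-\hat c(b)))\in\partial\varphi_b(a).$$
The fixed points of $S$ form the set $g(Z)$, and in Algorithm 2 we have $a_n=S(g(x_n))$.

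In Steps 1–3, given points $b_n$ and $b$, we write $a_n=Sb_n$ and $c_n=\hat c(b_n)$. By (H$_\tau$) there are $w_n$ with $\|w_n-a_n\|\le m\|b_n-b\|$ and
$$-s^{p-1}y_n^*\in\partial\varphi_b(w_n),\qquad y_n^*=J(a_n-c_n)+\nu(Jw_n-Ja_n).\tag{9}$$

*Step 1. There is $L$ such that $\|Sb\|<\max\{L,\|b\|\}$ for all $b$.*

Otherwise there are $b_n$ with $\|b_n\|\le r_n:=\|a_n\|\to\infty$. Use (9) with $b=0$. Monotonicity against a fixed point of the graph of $\partial\varphi_0$ gives
$$\langle y_n^*,w_n\rangle\le O(r_n^{p-1}+r_n)=o(r_n^p).$$
For large $n$, the triple $(a_n,c_n,w_n)/r_n$ is admissible in (8). By homogeneity, this is a contradiction.

*Step 2. Let $t>0$, and suppose that $\|b_n-b\|\le t$, $\|c_n-c^0\|\le kt$ for some $c^0\in E$, and $a_n\rightharpoonup a$. Then $\limsup\|a_n-a\|\le qt$.*

Otherwise, along a subsequence, $r_n:=\|a_n-a\|\to r>qt$, $c_n\rightharpoonup\bar c$ and $w_n\rightharpoonup w$. The subgradients in (9) are bounded, so $\varphi_b(w_n)$ is bounded above. Hence $\varphi_b(w)\le\liminf\varphi_b(w_n)<\infty$. The subgradient inequality gives
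$$s^{p-1}\langle y_n^*,w_n-w\rangle\le\varphi_b(w)-\varphi_b(w_n)\le o(1).\tag{10}$$
Put
$$a_n'=\frac{a_n-a}{r_n},\qquad c_n'=\frac{c_n-\bar c}{r_n},\qquad w_n'=\frac{w_n-w}{r_n}.$$
By Lemma 4(i), eventually $\|c_n'\|\le k/q$ and $\|w_n'-a_n'\|\le m/q$. By Lemma 4(ii), there is a fixed $y^*\in E^*$ such that, in norm,
$$y_n^*=y^*+r_n^{p-1}\big[J(a_n'-c_n')+\nu(Jw_n'-Ja_n')\big]+o(1).$$
Therefore
$$\liminf\langle y_n^*,w_n-w\rangle\ge r^p\Delta(k/q,m/q,\nu)>0,$$
contrary to (10).

*Step 3. The mapping $S$ is continuous, and $\chi(S(B))\le q\chi(B)$ for every countable bounded $B$.*

Let $b_n\to b$. By Steps 1 and 2, every subsequence of $\{a_n\}$ has a strongly convergent subsequence. Passing to the limit in (9) identifies its limit as $Sb$.

Now let $t>\chi(B)$, and suppose that $\chi(S(B))>r>qt$. Let $\{d_i\}$ be dense in the closed linear span $E_0$ of $S(B)$. Choose $b_n\in B$ with $\|Sb_n-d_i\|>r$ for $i\le n$. Finitely many balls of radius $t$ cover $B$, and finitely many of radius $kt$ cover $\hat c(B)$. So a subsequence satisfies the hypotheses of Step 2. Its weak limit $a$ lies in $E_0$, whence $\liminf\|a_n-a\|\ge r$. This contradicts Step 2.

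*Step 4. Convergence.*

Proposition 2, applied to $D=\operatorname{co}\{a_0,\dots,a_n\}$, shows that (6) can be met. Put $b_n=g(x_n)$ and $B=\{b_n:n\ge0\}$. By Step 1, $B$ is bounded. Since $B\subset\{b_0\}\cup\operatorname{co}S(B)$, Step 3 gives $\chi(B)\le q\chi(B)$. Thus $B$ and $S(B)$ are relatively compact.

It follows that $\min_{i\le n}\|a_{n+1}-a_i\|\to0$, since otherwise $\{a_n\}$ would have a uniformly separated subsequence. By (6), $\|Sb_n-b_n\|\to0$. Every cluster point of $\{b_n\}$ is therefore a fixed point of $S$. Hence $Z\ne\emptyset$ and $d(x_n,Z)\to0$.

The set $g(Z)$ is closed, and it is bounded by Step 1. Its countable subsets are relatively compact by Step 3, so $Z$ is compact. Finally, $z_n,u_n,v_n$ are continuous functions of $x_n$, and Lemma 1 gives the remaining assertions. □

**Remark 2** Condition (7) is easy to check. If $2k+m<1$, then
$$\Delta(k,m,\nu)\ge(1-k)^{p-1}(1-2k-m)-\nu(p-1)m.$$
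Indeed, $\langle J(a-c),w\rangle\ge\|a-c\|^{p-1}(\|a-c\|-k-m)$ and $\langle Jw-Ja,w\rangle\ge\|w\|^p-\|w\|\ge-(p-1)m$.

In a Hilbert space of dimension at least two, $\Delta(k,m,0)>0$ means $k^2+m^2<1$. For $g=I$ and a $\sigma$-strongly monotone, $L$-Lipschitz operator, the choice $s=L^2/\sigma$ gives $k=\sqrt{1-\sigma^2/L^2}$. Condition (7) then becomes the bound $\mu<\sigma/L$ of [5].

The threshold (7) is sharp in the following sense. The construction is a Banach space version of the rank-one examples in [6].

**Proposition 3** Suppose that $\nu=0$, or that $E$ is a Hilbert space and $p=2$. If $\Delta(k,m,\nu)<0$, then (1) has no solution for some single-valued Lipschitz data satisfying (S) and (H$_\nu$), with $g=I$, $s=1$, $\kappa=k$ and $\mu=m$.

**Proof.** The expression defining $\Delta$ equals $1$ at $(a,0,a)$. By continuity, it vanishes at some admissible triple $(a,c,w)$. Put $e=a-w$ and $t(x)=1+\langle Ja,x\rangle$. Let $T,A,f,h$ be identities, and set
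$$N(u,v)=u-t(u)c,\qquad\phi_x(y)=\iota_{\mathbb Rw}(y-t(x)e)-\nu t(x)\langle Je,y\rangle.$$
Then (S) holds. Condition (H$_\nu$) for the states $x,x'$ follows by shifting the point by $(t(x')-t(x))e$.

For fixed $x$, homogeneity shows that $y=t(x)a$ solves $-J(y-t(x)c)\in\partial\phi_x(y)$, and this solution is unique. A solution of (1) would therefore satisfy $x=t(x)a$. This gives $t(x)=1+t(x)$, which is impossible. □

We close with three examples.

**Example 1** Let $E$ be a Hilbert space with $\dim E\ge2$, let $p>2$, and put $Ja=\|a\|^{p-2}a$. The derivative of $J$ is symmetric, with spectrum between $\|a\|^{p-2}$ and $(p-1)\|a\|^{p-2}$. Integration along segments gives $\delta(J)\ge1/(p-1)$.

Let $\phi_x$ be the indicator of the ball about $0$ of radius $r(x)>0$, where $r$ is $\mu$-Lipschitz and $\mu<1$. Then $R_x(z)$ is the radial truncation of $J^{-1}z$. So (3) holds, although $R_x$ is not Lipschitz.

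Take $\rho=1$, $g=f=h=T=I$, $N(u,v)=J^{-1}(Ju-v)$ and $A=A_0\circ\Pi\circ J$. Here $\Pi$ is the projection onto the unit ball, and $A_0:E\to CB(E)$ has $\mathscr D$-Lipschitz constant below $1/\Lambda_\mu$. Then $H(x,u,v)=v$, and Theorem 2(i) applies.

**Example 2** Let $E=W_0^{\sigma,p}(\Omega)$, let $K\subset E$ be nonempty, closed and convex, let $\ell\in E^*$, and let $\Psi:E\to E$ be any strict contraction. Take $\phi_x=\iota_{K+\Psi(x)}-\ell$ and $M(u(x),v(x))=g(x)=x$. Since $\Delta(0,m,0)=1-m$, condition (7) holds for small $\kappa>0$. Hence there is $x\in K+\Psi(x)$ with
$$\langle(-\Delta_p)^\sigma x-\ell,y-x\rangle\ge0,\qquad\forall y\in K+\Psi(x).$$
No compactness or monotonicity of $\Psi$ is needed.

**Example 3** This example shows why Theorem 3 is restricted as it is. Let $p\ne2$, $j(t)=|t|^{p-2}t$ and $\varepsilon>0$. In the three-dimensional space $\ell^p_3$, define $e$ and a curve $\xi$ by
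$$e=(1,\varepsilon,\varepsilon),\quad\xi(t)=\big(t,\ j^{-1}(1-j(t)/\varepsilon),\ -1\big)\qquad(p>2),$$
$$e=(1,1,\varepsilon),\quad\xi(t)=\big(t+1,\ t-1,\ -j^{-1}((j(t+1)+j(t-1))/\varepsilon)\big)\qquad(p<2).$$
In both cases $\langle J\xi(t),e\rangle=0$, the curve is $C^1$ near $0$, and $\|e-\xi'(0)\|<2\varepsilon$. For small $\eta>0$, the curve $\psi(t)=te-\xi(\eta t)/\eta$ is $2\varepsilon$-Lipschitz on $[-1,1]$. By strict monotonicity, $\langle J(ye-\psi(t)),e\rangle=0$ holds exactly when $y=t$.

Let $\Omega$ be a finite measure space, $E=L^p(\Omega;\ell_3^p)$ and $Q=\{y\in L^p(\Omega):|y|\le1\}$. Let $\Pi$ be pointwise truncation onto $Q$, and let $G$ be a $\mathscr D$-Lipschitz mapping from $Q$ to its nonempty compact subsets. Take $g=f=h=T=I$, $N(u,v)=u-v$, $\phi_x=\iota_K$ with $K=L^p(\Omega)e$, and
$$A(x)=\{\psi\circ y:\ y\in G(\Pi x_1)\},$$
where $x_1$ is the first component of $x$. Then $\mu=0$ and $\delta_A\le2\varepsilon\operatorname{Lip}(G)$. The solutions of (1) are exactly the points $ye$ with $y\in Q$ and $y\in G(y)$. We make three choices, each with $\delta_A$ arbitrarily small.

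(a) Let $\Omega$ be one point and $G=I$. There is a continuum of solutions.

(b) Let $\Omega$ have two points, so that $Q$ is a square with Euclidean norm $|\cdot|$. Let $G(y)$ be the set of points of the unit circle making an angle at least $|y|-\frac12$ with $y$, and the whole circle if $|y|\le\frac12$. This mapping is $\mathscr D$-Lipschitz and has no fixed point.

(c) Let $\Omega=[0,1]$. The convex set $Q$ is closed and not compact, so it has a single-valued Lipschitz self-mapping $G$ without fixed points [22]. The space $E$ is isometric to $L^p[0,1]$.

Cases (a) and (b) embed in $\ell^p$ by adding zero coordinates. Thus in $\ell^p$ uniqueness fails, and existence fails for nonconvex values. By (c), Theorem 3 fails in $L^p[0,1]$, even for single-valued data.

## 4. Conclusion and future recommendations

The Lipschitz continuity of the $J$-proximal mapping can be removed from the resolvent equation technique. For Algorithm 1 and data near the kernel, its exact replacement in dimension at least two is $\delta$-monotonicity, which is available only in Hilbertian spaces. In uniformly convex, uniformly smooth spaces with property $(m_p)$, the hypotheses (S), (H$_\tau$) and (7) give existence and strong convergence to the solution set.

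Several questions remain. Algorithm 2 requires a finite-dimensional search at each step, and we prove no rate for it. We obtain convergence of its whole sequence only when $Z$ is a singleton. We also do not know the optimal value of $\Lambda_m$ for $m>0$, or whether (7) is sharp when $p\ne2$ and $\tau>0$.
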